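# Does Stochastic Adam Need a Small Learning Rate to Maximize the Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2021) proved that, on linearly separable data, momentum methods and full-batch Adam converge in direction to the $L^2$ max-margin solution when the learning rate is small. They left open the case of stochastic Adam with a constant learning rate. We settle this case and remove the restriction on the learning rate. For every convex, Lipschitz, exponential-tailed loss, mini-batch Adam with a positive stability constant converges in direction to the $L^2$ max-margin solution at **every** constant learning rate. It suffices that $\beta_2$ exceed an explicit threshold, which depends on neither the learning rate nor the initialization. For small learning rates, we allow nonconvex smooth losses and obtain a threshold independent of the stability constant. Some data-dependent condition on $\beta_2$ is necessary. We also identify the exact asymptotic loss on every separable dataset.

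## 1 Introduction

On separable data, gradient descent (GD) with an exponential-tailed loss selects the $L^2$ max-margin classifier [2], and so does stochastic gradient descent (SGD) [3]. Wang et al. [1] extended this to GD and SGD with momentum (GDM and SGDM) and to full-batch Adam.

Their constant-learning-rate theorems all require the learning rate to be small. Their result for mini-batch Adam needs both zero momentum and a decaying learning rate. Later work removed the bound on the learning rate for plain GD with the logistic loss [4]. That argument uses a fixed Euclidean geometry, whereas Adam's geometry changes in response to the oscillations caused by large steps. This leads to the question:

> *Does mini-batch Adam with a constant, possibly very large, learning rate still find the max-margin solution?*

**Theorem 1 (informal).** *Consider any separable dataset, any initialization, any $\beta_1\in[0,1)$ and any stability constant $\varepsilon>0$. Batches may be drawn with or without replacement.*

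- *For the logistic loss, there is $\beta_2^*<1$ such that Adam converges in direction to the $L^2$ max-margin solution for all $\beta_2\in[\beta_2^*,1)$ and **all** constant learning rates. GDM and SGDM do so for all learning rates and momentum parameters.*
- *For smooth exponential-tailed losses and small constant learning rates, $\beta_2^*$ can be chosen independently of $\varepsilon$. With full batches and small learning rates, every $\beta_2\in[0,1)$ works.*
- *With mini-batches, no value of $\beta_2$ works for all datasets.*

| Method | Conditions in [1] | Conditions in this paper |
|---|---|---|
| GDM, SGDM | small $\eta$ | any $\eta$ |
| Full-batch Adam | small $\eta$, $\beta_2>\beta_1^4$ | any $\eta$ with $\beta_2$ near $1$, or small $\eta$ with any $\beta_1,\beta_2$ |
| Mini-batch Adam | $\eta_t\propto t^{-1/2}$, $\beta_1=0$, $\beta_2$ near $1$ | any constant $\eta$, any $\beta_1$, $\beta_2$ near $1$ |

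*Table 1. Sufficient conditions for convergence to the $L^2$ max-margin direction under the logistic loss.*

The contributions are as follows.

- We solve the open problem of [1] under the loss assumptions of that paper (Theorem 3), and at every learning rate for convex Lipschitz losses (Theorem 2).
- We strengthen the conclusion. The residual that [1] proves bounded in fact converges, and the loss has the same leading term for all these methods on every separable dataset.
- We construct a potential that remains useful while the loss oscillates. It is a Moreau envelope of a smoothed margin, taken in Adam's metric at a scale proportional to the learning rate.

**Organization of this paper.** Section 2 reviews the literature and Section 3 fixes the setting. Section 4 treats arbitrary learning rates. Sections 5 and 6 examine the condition on $\beta_2$, and Section 7 discusses limitations. The appendices contain the full proofs.

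## 2 Further related works

**Implicit regularization with large learning rates.** Wu, Braverman and Lee [4] prove margin maximization for GD at any constant learning rate, for the logistic loss on nondegenerate data. Wu et al. [5] obtain loss bounds by shifting a comparator along the max-margin direction, an idea we also use. Emmanouilidis et al. [6, 7] bound the loss of large-step SGD with replacement, and list sampling without replacement as open. These works do not treat momentum or adaptive preconditioning.

**Implicit regularization of Adam.** With $\varepsilon=0$ and decaying learning rates, full-batch Adam maximizes the $L^\infty$ margin [9], while per-sample Adam can behave differently [10]. Gronich and Vardi [11] study general schedules in continuous time, also with $\varepsilon=0$. For $\varepsilon>0$, Fan and Szepesvári [12] quantify the passage from the $L^\infty$ geometry to the $L^2$ geometry. They assume full batches, decaying learning rates and $\beta_1\le\beta_2$.

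**Convergence of adaptive methods.** Reddi et al. [13] showed that Adam can fail because it underweights rare large gradients. Our counterexample uses their mechanism. Convergence for large $\beta_2$ with decaying learning rates is proved in [14, 15].

Several tools below come from earlier work. The two-stage plan and the auxiliary iterate are adapted from [1]. Predictable denominators and logarithmic telescoping come from [16, 17]. Moreau envelopes serve as potentials in [18] and, with a variable metric, in [19]. Smoothed margins built from $\ell^{-1}$ are used in [20].

## 3 Preliminaries

**Problem setting.** Labels are absorbed into the examples $x_1,\dots,x_N\in\mathbb R^d$. For a batch $B\subseteq[N]$ of size $b$, let
$$L(w)=\frac1N\sum_{i=1}^N\ell(\langle w,x_i\rangle),\qquad L_B(w)=\frac1b\sum_{i\in B}\ell(\langle w,x_i\rangle).$$
Unmarked norms are Euclidean or spectral. Squares, roots and quotients of vectors are coordinatewise.

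**Optimizer.** Fix $\eta,\varepsilon>0$, $\beta_1,\beta_2\in[0,1)$ and $w_1\in\mathbb R^d$. Starting from $m_0=v_0=0$, set
$$p_t=-\nabla L_{B_t}(w_t),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)p_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)p_t^2 .$$
With $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$, the updates are
$$\text{SGDM: }\ w_{t+1}=w_t+\eta m_t,\qquad\qquad \text{Adam [8]: }\ w_{t+1}=w_t+\eta\frac{\hat m_t}{\sqrt{\hat v_t+\varepsilon}} .$$
As in [1], $\varepsilon$ is placed inside the root. GDM is SGDM with $b=N$. The *effective learning rate* is $\eta_*=\eta$ for SGDM and $\eta_*=\eta/\sqrt\varepsilon$ for Adam.

**Assumption 1 (separability).** All $\|x_i\|\le1$, and some $w$ has $\langle w,x_i\rangle>0$ for every $i$.

Let $\hat w$ be the vector of least norm with $\langle\hat w,x_i\rangle\ge1$ for all $i$. Put $\gamma=1/\|\hat w\|\le1$ and $u=\gamma\hat w$. The support set is $\mathcal S=\{i:\langle\hat w,x_i\rangle=1\}$. We call the dataset *nondegenerate* if $\hat w=\sum_{i\in\mathcal S}\alpha_ix_i$ with all $\alpha_i>0$. Almost every separable dataset is nondegenerate [2, Lemma 12].

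**Assumption 2 (exponential tail).** The loss is $C^1$, with $\ell'<0$, $\ell(+\infty)=0$ and $\limsup_{z\to-\infty}\ell'(z)<0$. For some $c_0>0$ and $\mu\in(0,1]$,
$$-\ell'(z)=c_0e^{-z}\bigl(1+O(e^{-\mu z})\bigr)\qquad(z\to\infty).$$

**Assumption 3 (regularity).** Each theorem uses one of the following.

- **(C)** $\ell$ is convex and $|\ell'|\le1$.
- **(S)** $\ell'$ is $H$-Lipschitz on $\mathbb R$.
- **(D)** $\ell'$ is Lipschitz on every half-line $[z_0,\infty)$.

Conditions (S) and (D) are those of [1], and the logistic loss $\ln(1+e^{-z})$ satisfies all three. The unit bounds and the unit exponent above are normalizations, obtained by rescaling the data, the parameter and the loss.

Under Assumptions 2 and 3(C), there is $A\ge1$ depending only on $\ell$ such that
$$\frac1N\sum_i|\ell'(z_i)|\le A\,\Bigl|\ell'\Bigl(\ell^{-1}\Bigl(\frac1N\sum_i\ell(z_i)\Bigr)\Bigr)\Bigr|\qquad\text{for all }z_1,\dots,z_N. \tag{1}$$
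For the logistic loss, $A=1$ (Appendix A).

**Assumption 4 (sampling).** There is an epoch length $K\ge1$ with the following property. Let $I_k=\{kK+1,\dots,(k+1)K\}$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k=\sigma(B_1,\dots,B_{kK})$. Then
$$\Pi_{k,i}:=\tfrac1b\,\#\{t\in I_k:i\in B_t\}\quad\text{satisfies}\quad\mathbb E_k\Pi_{k,i}=K/N\qquad\text{for all }k\ge0,\ i\in[N].$$

Full batches and independent uniform batches satisfy this with $K=1$. Any scheme that partitions the data in each pass satisfies it with $K=N/b$, whether the order is random or adversarial. Throughout, we write
$$\delta=1-\beta_2,\qquad\bar\beta=\frac{\beta_1}{1-\beta_1},\qquad\Gamma=K+\bar\beta,\qquad Q=\frac Nb .$$

Our positive results share one conclusion. Let $\mathcal E(w)=\frac{c_0}N\sum_ie^{-\langle w,x_i\rangle}$, and let $\varphi_\tau$ be the time-$\tau$ map of the gradient flow $\omega'=-\nabla\mathcal E(\omega)$.

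**Definition 1.** A trajectory has *max-margin asymptotics* if the following hold.

- **(M1)** $w_t=\hat w\ln t+O(\ln\ln t)$. In particular, $w_t/\|w_t\|\to\hat w/\|\hat w\|$.
- **(M2)** $t\,L(w_t)\to1/(\eta_*\gamma^2)$.
- **(M3)** $\sup_{t\ge T}\|w_t-\varphi_{\eta_*(t-T)}(w_T)\|=O(T^{-\min\{\mu,1/3\}})$.
- **(M4)** If the dataset is nondegenerate, $w_t-\hat w\ln(\eta_*t)$ converges. The projection of its limit onto the span of the support vectors depends only on the data and $c_0$.

The implied constants may depend on the trajectory.

## 4 The implicit regularization at an arbitrary learning rate

**Theorem 2.** *Let Assumptions 1, 2, 3(C) and 4 hold. Let $\eta>0$, $\varepsilon>0$, $\beta_1\in[0,1)$ and $w_1$ be arbitrary. If*
$$0<1-\beta_2\le\frac{\gamma^6}{128\,A^4N^4\,\Gamma}\cdot\frac{\varepsilon^2}{1+\varepsilon}, \tag{2}$$
*then Adam almost surely has max-margin asymptotics. The same holds for GDM and SGDM, with no counterpart of (2).*

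**Remark 1 (on the hyperparameters).** Condition (2) does not involve $\eta$, $w_1$ or $d$. A single $\beta_2$ therefore serves all learning rates and all initializations. Nothing is assumed about the trajectory.

**Remark 2 (on the loss).** Condition (C) cannot be replaced by (D). With the exponential loss, even GD can diverge at large learning rates [4].

The proof has two stages.

**Stage I: Loss dynamics.** Let $M_t=\operatorname{diag}\sqrt{1+v_t/\varepsilon}$ for Adam and $M_t=I$ for SGDM. We absorb the momentum into
$$y_t=w_t+\eta_*\bar\beta M_{t-1}^{-1}m_{t-1},\qquad Y_k=y_{kK+1}.$$
With $\|x\|_M^2=x^\top Mx$, define
$$\psi(w)=\frac{\ell^{-1}(L(w))}A,\qquad\Psi(y,M)=\max_z\Bigl\{\psi(z)-\frac{\|z-y\|_M^2}{2R}\Bigr\},\qquad s_t=\frac1b\sum_{i\in B_t}|\ell'(\langle w_t,x_i\rangle)| .$$

**Lemma 1.** *Under the conditions of Theorem 2, there is $\chi>0$ independent of $\eta$ such that, with $R=\eta_*\Gamma/\chi$, almost surely*
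$$\inf_n\Bigl\{\Psi(Y_n,M_{nK})-\frac{\eta_*\chi}8\sum_{t\le nK}s_t\Bigr\}>-\infty\qquad\text{and}\qquad L(w_t)\to0 .$$

The scale $R$ is much larger than the distance travelled in one epoch. The maximizer in $\Psi$ is therefore better than every iterate of that epoch, and by convexity the negative gradients point towards it on average. This gains a multiple of $\eta_*s_t$ per step.

The second-order error is at most of order $\eta_*^2s_t/R$, and the change of metric costs at most of order $R\delta s_t/\varepsilon$. Since $R\propto\eta_*$, all three terms are linear in $\eta_*$. The learning rate thus drops out of the comparison. Appendix B gives the details.

**Stage II: Parameter dynamics.** This stage needs no restriction on the hyperparameters.

**Proposition 1.** *Let Assumptions 1, 2 and 4 hold. For SGDM or Adam with any hyperparameters, the trajectory has max-margin asymptotics almost surely on the event $\{L(w_t)\to0\}$.*

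In Appendix C we show that the trajectory is a gradient flow of $\mathcal E$ up to an integrable error. Convexity of $\mathcal E$ prevents that error from being amplified. Lemma 1 and Proposition 1 together prove Theorem 2.

## 5 Remove the stability constant from the threshold

For small learning rates, convexity is unnecessary and the threshold need not depend on $\varepsilon$.

**Theorem 3.** *Let Assumptions 1, 2, 3(S) and 4 hold, let $\beta_1\in[0,1)$, and suppose*
$$0<1-\beta_2\le\Bigl(\frac{\gamma^2}{2^{10}\,d\,Q^3\,\Gamma}\Bigr)^2. \tag{3}$$
*There is $\theta=\theta(d,Q,K,\gamma,\beta_1,\beta_2)>0$ such that, for every $\varepsilon>0$ and $w_1$, Adam almost surely has max-margin asymptotics whenever $\eta\le\theta\sqrt\varepsilon/H$. For the logistic loss, it also suffices that*
$$\eta\le\frac{\theta}{2\ln(e+\varepsilon^{-1/2})}.$$

**Remark 3 (on the learning rate).** The learning rate bound in [1] is proportional to $\sqrt\varepsilon$, even for full batches. For the logistic loss, Theorem 3 reduces this dependence to a logarithm.

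By Proposition 1, only Stage I is needed. We correct the loss by a term that pays for increases of the preconditioner. Put $G(w)=\frac1N\sum_i|\ell'(\langle w,x_i\rangle)|$ and
$$U_t=\sum_{j=1}^d\ln\Bigl(1+\frac{v_{t,j}}\varepsilon\Bigr),\qquad Z_k=L(Y_k)-\frac{4Q\Gamma}{\sqrt\delta}\,\eta\,G(Y_k)\,U_{kK}.$$

**Lemma 2.** *Under the conditions of Theorem 3, for all $k$ beyond a deterministic index,*
$$Z_k\ge0,\qquad\mathbb E_kZ_{k+1}\le Z_k-\frac{\eta K\gamma^2}{32Q}\cdot\frac{G(Y_k)^2}{G(Y_k)+\sqrt\varepsilon}.$$
*Moreover, $L(w_t)\to0$ almost surely.*

The proof is in Appendix D.

## 6 Analyze the role of $\beta_2$

### 6.1 Deterministic Adam

The condition $\beta_2>\beta_1^4$ of [1] can be dropped.

**Theorem 4.** *Let Assumptions 1, 2 and 3(D) hold, and let $b=N$. For all $\beta_1,\beta_2\in[0,1)$, $\varepsilon>0$ and $w_1$, Adam has max-margin asymptotics for all sufficiently small $\eta$.*

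An explicit bound on $\eta$ is given in Appendix E.1.

### 6.2 What if mini-batches are used?

With mini-batches, decreasing the learning rate cannot replace a condition on $\beta_2$.

**Proposition 2.** *For all $\beta_1,\beta_2\in[0,1)$ and $\varepsilon>0$, there are three separable examples in $\mathbb R^3$ with the following property. For every $\eta>0$, there is a nonempty open set of initializations from which cyclic per-sample Adam with the logistic loss satisfies*
$$L(w_t)\to\infty,\qquad w_t/\|w_t\|\to-\hat w/\|\hat w\| .$$
*For fixed $\beta_1$ and $\varepsilon$, the margin of this dataset can be taken of order $1-\beta_2$ as $\beta_2\to1$.*

Thus the bounds on $1-\beta_2$ in (2) and (3) must vanish at least linearly with $\gamma$. The proof is in Appendix E.2.

## 7 Discussions

**Influence of the hyperparameters.** By (M2), the leading term of the loss depends on the optimizer only through $\eta_*$. The corresponding statement for (S)GDM in [1] assumes a small learning rate and that the support vectors span the data. Proposition 1 also applies to the losses outside (C) for which [1] proves $L(w_t)\to0$ at a constant learning rate, and strengthens the conclusion there.

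**Relation to the $L^\infty$ bias.** Our results describe the limit $t\to\infty$ at fixed $\varepsilon>0$. For small $\varepsilon$, the Euclidean direction may emerge only after a very long time [12]. There is no conflict with results for $\varepsilon=0$.

**What remains open.** The thresholds (2) and (3) are conservative and do not certify the default $\beta_2=0.999$. Their powers of $\gamma$ do not match Proposition 2. We also do not know whether one threshold can serve all $\eta$ and all $\varepsilon$ simultaneously.

## 8 Conclusion

Mini-batch Adam with momentum and a constant learning rate maximizes the $L^2$ margin on separable data once $\beta_2$ is close enough to one. For convex Lipschitz losses, the size of the learning rate is irrelevant to this conclusion. A data-dependent condition on $\beta_2$, by contrast, cannot be avoided.

---

## Appendix A. Preparations

Each $\mathcal F_k$ is finite, so there are no issues of integrability or measurable selection. Both $Y_k$ and $M_{kK}$ are $\mathcal F_k$-measurable. By Assumption 4, $\mathbb E_k\sum_{t\in I_k}L_{B_t}(w)=KL(w)$ for every $\mathcal F_k$-measurable $w$, and likewise for gradients.

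**Gradient bounds.** Write $q(w)=-\nabla L(w)$. Since $\langle u,x_i\rangle\ge\gamma$ and $\|x_i\|\le1$,
$$\gamma G(w)\le\langle q(w),u\rangle\le\|q(w)\|\le G(w),\qquad\gamma s_t\le\langle p_t,u\rangle\le\|p_t\|\le s_t\le QG(w_t). \tag{4}$$
By Assumption 2, $\ell$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and $\ell(z)\sim c_0e^{-z}$ as $z\to\infty$. Also, $|\ell'|$ is bounded away from zero on each half-line $(-\infty,z_0]$. Hence the statements $L(w_t)\to0$, $G(w_t)\to0$ and $\min_i\langle w_t,x_i\rangle\to\infty$ are equivalent.

**Proof of (1).** Under (C), the ratio $|\ell'|/\min\{\ell,1\}$ is continuous and positive, with finite positive limits at $\pm\infty$. It therefore lies in some interval $[c_1,c_2]\subset(0,\infty)$. With $\bar\ell=\frac1N\sum_i\ell(z_i)$,
$$\frac1N\sum_i|\ell'(z_i)|\le c_2\min\{\bar\ell,1\}\le\frac{c_2}{c_1}\,|\ell'(\ell^{-1}(\bar\ell))| .$$
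For the logistic loss, $|\ell'|=1-e^{-\ell}$ is a concave function of $\ell$, so Jensen's inequality gives $A=1$. ∎

**The auxiliary iterate.** Write $w_{t+1}-w_t=\eta_*M_t^{-1}m_t+e_t$. For SGDM, $e_t=0$. For Adam, each coordinate of the step is the corresponding coordinate of $\eta_*M_t^{-1}m_t$ times a factor in $[\sqrt{1-\beta_2^t},\,(1-\beta_1^t)^{-1}]$. Thus
$$\|w_{t+1}-w_t\|\le\frac{\eta_*\|M_t^{-1}m_t\|}{1-\beta_1},\qquad\|e_t\|\le\Bigl(\beta_2^t+\frac{\beta_1^t}{1-\beta_1}\Bigr)\eta_*\|M_t^{-1}m_t\|. \tag{5}$$
The identity $(1+\bar\beta)m_t=\bar\beta m_{t-1}+p_t$ gives
$$y_{t+1}-y_t=\eta_*M_t^{-1}p_t+\eta_*\bar\beta\,(M_t^{-1}-M_{t-1}^{-1})\,m_{t-1}+e_t . \tag{6}$$

## Appendix B. Loss dynamics at an arbitrary learning rate

We prove Lemma 1.

### B.1 Constants

Under (C), we have $s_t\le1$, $\|m_t\|\le\|\hat m_t\|\le1$ and $0\le v_{t,j}\le1$. For Adam, put $\kappa=\sqrt{1+1/\varepsilon}$ and $\rho=\delta/(2\varepsilon)$. For SGDM, put $\kappa=1$ and $\rho=0$.

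The map $v\mapsto\sqrt{1+v/\varepsilon}$ is increasing and $\frac1{2\varepsilon}$-Lipschitz, and $v_t-v_{t-1}=\delta(p_t^2-v_{t-1})$. Hence
$$I\preceq M_t\preceq\kappa I,\qquad\|M_t^{-1}-M_{t-1}^{-1}\|\le\rho,\qquad M_t\preceq M_{t-1}+\rho s_tI. \tag{7}$$
Set
$$\gamma_0=\frac\gamma{AN},\qquad\chi=\frac{\gamma\gamma_0^2}{8\kappa}\le\frac18,\qquad D=\eta_*\Gamma,\qquad R=\frac D\chi .$$
For Adam, condition (2) is equivalent to
$$\rho\,\Gamma\le\chi^2/4. \tag{8}$$
For SGDM, (8) is trivial. Every step has length at most $\eta_*$, and $\|Y_k-w_{kK+1}\|\le\eta_*\bar\beta$. Therefore
$$\|w_t-Y_k\|\le D\qquad(t\in I_k). \tag{9}$$

### B.2 Properties of the envelope

Let $\bar z=\ell^{-1}(L(w))$, so that $\nabla\psi(w)=q(w)/(A|\ell'(\bar z)|)$. We have $\bar z\ge\min_i\langle w,x_i\rangle$, and $|\ell'|$ is nonincreasing by convexity. Hence $|\ell'(\bar z)|\le NG(w)$. Together with (1) and (4), this gives
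$$\|\nabla\psi\|\le1,\qquad\langle\nabla\psi,u\rangle\ge\gamma_0\qquad\text{everywhere}. \tag{10}$$
In particular, the maximum defining $\Psi$ is attained.

**Lemma 3.** *Let $I\preceq M\preceq\kappa I$, and let $z$ attain $\Psi(y,M)$.*

1. *$\|z-y\|\le R$, and $\psi(y)+4D/\gamma\le\Psi(y,M)\le\min\{\psi(z),\ \psi(y)+R/2\}$.*
2. *$\Psi(\cdot,M)$ is $1$-Lipschitz.*
3. *If $I\preceq M'\preceq M+\sigma I$ with $\sigma\ge0$, then $\Psi(y,M')\ge\Psi(y,M)-\sigma R/2$.*
4. *For every $g$, $\ \Psi(y+M^{-1}g,M)\ge\Psi(y,M)+\langle g,z-y\rangle/R-\|g\|^2/(2R)$.*

*Proof.* Optimality gives $z-y=RM^{-1}\nabla\psi(z)$, so $\|z-y\|\le R$. Testing the maximum at $y+(\gamma_0R/\kappa)u$ and using (10) gives
$$\Psi(y,M)\ge\psi(y)+\frac{\gamma_0^2R}{2\kappa}=\psi(y)+\frac{4D}\gamma .$$
The upper bounds hold because the penalty is nonnegative and $r-r^2/(2R)\le R/2$.

For item 2, write $\Psi(y,M)=\max_h\{\psi(y+h)-\|h\|_M^2/(2R)\}$, a maximum of $1$-Lipschitz functions of $y$. For items 3 and 4, test the new maximum at the same point $z$. Item 3 then follows from $\|z-y\|\le R$, and item 4 from expanding the square and using $M^{-1}\preceq I$. ∎

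### B.3 Drift over one epoch

Let $z_k$ be an $\mathcal F_k$-measurable maximizer for $\Psi_k:=\Psi(Y_k,M_{kK})$. Define
$$P_k=\sum_{t\in I_k}p_t,\qquad S_k=\sum_{t\in I_k}s_t,\qquad X_k=\frac{\langle P_k,z_k-Y_k\rangle}R .$$
Then $|X_k|\le\|P_k\|\le S_k\le K$.

**Lemma 4.** *$\mathbb E_kX_k\ge\chi\,\mathbb E_kS_k$.*

*Proof.* Consider the $\mathcal F_k$-measurable points
$$y^+=Y_k+\frac D\gamma u,\qquad z^-=z_k-\frac{2D}\gamma u .$$
By Lemma 3(1) and (10), $\psi(z^-)\ge\psi(Y_k)+2D/\gamma\ge\psi(y^+)$. Hence $L(z^-)\le L(y^+)$.

By (9), $\langle w_t,x_i\rangle\le\langle y^+,x_i\rangle$ for all $i$ and all $t\in I_k$. Convexity and monotonicity of $\ell$ now give
$$\langle p_t,z^--w_t\rangle\ge L_{B_t}(w_t)-L_{B_t}(z^-)\ge L_{B_t}(y^+)-L_{B_t}(z^-).$$
Using (4) and (9),
$$\begin{aligned}\langle p_t,z_k-Y_k\rangle&=\langle p_t,z^--w_t\rangle+\frac{2D}\gamma\langle p_t,u\rangle+\langle p_t,w_t-Y_k\rangle\\&\ge L_{B_t}(y^+)-L_{B_t}(z^-)+Ds_t .\end{aligned}$$
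Sum over $I_k$ and take $\mathbb E_k$. The loss terms contribute $K(L(y^+)-L(z^-))\ge0$. Dividing by $R=D/\chi$ finishes the proof. ∎

### B.4 Proof of Lemma 1

By (6) and (7), $Y_{k+1}=Y_k+\eta_*M_{kK}^{-1}P_k+r_k$, where
$$\|r_k\|\le\eta_*\rho\Bigl(KS_k+\bar\beta\sum_{t\in I_k}\|m_{t-1}\|\Bigr)+\sum_{t\in I_k}\|e_t\| .$$
We have $\sum_{t\le T}\|m_t\|\le\sum_{t\le T}s_t$, and by (5) the sum $\sum_t\|e_t\|$ is bounded by a deterministic constant $C$. Therefore
$$\sum_{k<n}\|r_k\|\le\eta_*\rho\Gamma\sum_{k<n}S_k+C .$$
Apply items 3, 2 and 4 of Lemma 3, in that order, using $M_{(k+1)K}\preceq M_{kK}+\rho S_kI$ and $\|P_k\|^2\le KS_k$. This gives
$$\Psi_{k+1}-\Psi_k\ge\eta_*X_k-\frac{\eta_*^2K}{2R}S_k-\frac{\rho R}2S_k-\|r_k\| .$$
The choice of $R$ and condition (8) imply
$$\frac{\eta_*^2K}{2R}\le\frac{\eta_*\chi}2,\qquad\frac{\rho R}2\le\frac{\eta_*\chi}8,\qquad\eta_*\rho\Gamma\le\frac{\eta_*\chi}8 .$$
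With $X_k'=X_k-\frac78\chi S_k$, summation yields
$$\Psi_n\ge\Psi_0-C+\eta_*\sum_{k<n}X_k'+\frac{\eta_*\chi}8\sum_{k<n}S_k . \tag{11}$$

By Lemma 4, $\mathbb E_kX_k'\ge\frac\chi8\mathbb E_kS_k$. Also $|X_k'|\le2S_k\le2K$. Take $\lambda_0=\chi/(32K)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_ke^{-\lambda_0X_k'}\le1-\lambda_0\Bigl(\frac\chi8-4K\lambda_0\Bigr)\mathbb E_kS_k=1 .$$
Thus $\exp(-\lambda_0\sum_{k<n}X_k')$ is a nonnegative supermartingale, so it is almost surely bounded. Hence $\sum_{k<n}X_k'$ is almost surely bounded below, and (11) proves the first claim.

Next, $\sum_ts_t=\infty$ on every trajectory. Otherwise (5) would make $(w_t)$ bounded, and then $s_t$ would be bounded away from zero, a contradiction. So $\Psi_n\to\infty$ almost surely. By Lemma 3(1), (9) and (10), $\psi(w_t)\to\infty$, which means $L(w_t)\to0$. ∎

## Appendix C. Parameter dynamics

### C.1 The reference flow

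We repeatedly use the following facts. Both $\|\nabla\mathcal E\|$ and $\|\nabla^2\mathcal E\|$ are at most $\mathcal E$. Moving $w$ by a distance $r$ changes $\mathcal E(w)$ by a factor of at most $e^r$. The vector $\xi=-\nabla\ln\mathcal E$ is a convex combination of the $x_i$, so $\gamma\le\|\xi\|\le1$. The flow exists for all positive times, because $\mathcal E$ decreases along it and bounds its speed.

Suppose two absolutely continuous curves satisfy $\omega_j'=-\nabla\mathcal E(\omega_j)+f_j$ for $j=1,2$. Monotonicity of $\nabla\mathcal E$ gives, for $\tau\ge\tau_0$,
$$\|\omega_1(\tau)-\omega_2(\tau)\|\le\|\omega_1(\tau_0)-\omega_2(\tau_0)\|+\int_{\tau_0}^\tau(\|f_1\|+\|f_2\|). \tag{12}$$

**Lemma 5.** *Every trajectory $\omega$ of the flow satisfies $\tau\,\mathcal E(\omega(\tau))\to\gamma^{-2}$ and $\omega(\tau)/\ln\tau\to\hat w$.*

*Proof.* Along the flow, $\omega'=\mathcal E\xi$ and $(1/\mathcal E)'=\|\xi\|^2$. Since $\ln\mathcal E$ is convex,
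$$(\|\xi\|^2)'=-2\mathcal E\,\xi^\top\nabla^2(\ln\mathcal E)\,\xi\le0 .$$
So $\|\xi\|$ decreases to some $g\ge\gamma$. It follows that $\mathcal E\sim1/(g^2\tau)$ and $\|\omega'\|\sim1/(g\tau)$. Consequently,
$$\ln\tau-O(1)\le\min_i\langle\omega,x_i\rangle\le\gamma\|\omega\|\le\Bigl(\frac\gamma g+o(1)\Bigr)\ln\tau .$$
This forces $g=\gamma$. Every limit point of $\omega/\ln\tau$ then has all margins at least $1$ and norm at most $1/\gamma$, so it equals $\hat w$. ∎

### C.2 Proof of Proposition 1

We work on the event $\{L(w_t)\to0\}$. Implied constants may depend on the trajectory.

**Step 1: the recursion over an epoch.** All margins tend to infinity. Hence $E_t:=\mathcal E(w_t)\to0$ and $s_t=O(E_t)$. It follows that $m_t\to0$, the steps tend to zero, and $E_{t+1}/E_t\to1$. Therefore
$$\frac{\|m_t\|}{E_t}\le(\beta_1+o(1))\frac{\|m_{t-1}\|}{E_{t-1}}+O(1),$$
which gives $m_t=O(E_t)$. In the same way, $v_t=O(E_t^2)$. Thus $M_t-I$, $y_t-w_t$ and $w_{t+1}-w_t$ are all $O(E_t)$.

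Put $\mathcal E_k=\mathcal E(Y_k)$ and $\beta=\max\{\beta_1,\beta_2\}$. For $t\in I_k$, we have $w_t-Y_k=O(\mathcal E_k)$, and Assumption 2 gives
$$|\ell'(\langle w_t,x_i\rangle)|=c_0e^{-\langle Y_k,x_i\rangle}\bigl(1+O(\mathcal E_k^\mu)\bigr).$$
Summing (6) over $I_k$ and using (5), we obtain
$$Y_{k+1}=Y_k-\eta_*K\nabla\mathcal E(Y_k)+n_k+O\bigl(\mathcal E_k^{1+\mu}+\beta^k\mathcal E_k\bigr), \tag{13}$$
where
$$n_k=\eta_*c_0\sum_i\Bigl(\Pi_{k,i}-\frac KN\Bigr)e^{-\langle Y_k,x_i\rangle}x_i .$$
The $n_k$ are defined on the whole probability space. They are martingale differences, and $\|n_k\|\le\eta_*KN\mathcal E_k$ always holds.

**Step 2: the order of the loss.** The function $1/\mathcal E$ has gradient $\xi/\mathcal E$, and its Hessian has norm at most $3/\mathcal E$. By (13),
$$\frac1{\mathcal E_{k+1}}-\frac1{\mathcal E_k}=\eta_*K\|\xi(Y_k)\|^2+\frac{\langle\xi(Y_k),n_k\rangle}{\mathcal E_k}+o(1).$$
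The middle terms are uniformly bounded martingale differences, so their averages tend to zero almost surely. Since $\gamma\le\|\xi\|\le1$, we conclude that $\mathcal E_k=\Theta(1/k)$.

**Step 3: removing the noise.** A square-integrable martingale converges almost surely on the event that its conditional variances are summable. By Step 2, $\sum_kk^{2/3}\mathbb E_k\|n_k\|^2<\infty$, so $\sum_kk^{1/3}n_k$ converges. Summation by parts then gives $\sum_{j\ge k}n_j=O(k^{-1/3})$.

Let $W$ be the piecewise linear curve with
$$W(\eta_*Kk)=Y_k+\sum_{j\ge k}n_j .$$
By (13), its slope on the $k$-th piece is $-\nabla\mathcal E(Y_k)+O(k^{-1-\mu})$. On that piece $W-Y_k=O(k^{-1/3})$, so $\nabla\mathcal E(W)-\nabla\mathcal E(Y_k)=O(k^{-4/3})$. With $c=\min\{\mu,1/3\}$, we have shown
$$W'(\tau)=-\nabla\mathcal E(W(\tau))+O(\tau^{-1-c}),\qquad w_t-W(\eta_*t)=O(t^{-1/3}). \tag{14}$$

**Step 4: (M3) and (M2).** Apply (12) to $W$ and the flow started from $w_T$ at time $\eta_*T$. Together with (14), this gives (M3). Lemma 5 and (M3) imply
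$$\limsup_{t\to\infty}\bigl|\ln\bigl(\eta_*\gamma^2t\,\mathcal E(w_t)\bigr)\bigr|=O(T^{-c}).$$
Letting $T\to\infty$ and using $L(w_t)\sim\mathcal E(w_t)$ proves (M2).

**Step 5: (M1).** Lemma 5 and (M3) already give $w_t/\ln t\to\hat w$. For the sharper remainder we use [2, Theorem 3]: on every separable dataset, GD with the logistic loss and a sufficiently small constant learning rate has iterates $\hat w\ln t+O(\ln\ln t)$.

That GD trajectory has vanishing loss, so it satisfies (M3), with $c_0=1$. Hence one flow trajectory equals $\hat w\ln\tau+O(\ln\ln\tau)$. Changing $c_0$ only rescales time by a constant, which preserves this form. By (12), every flow trajectory has this form. Applying (M3) to our trajectory proves (M1).

**Step 6: (M4).** Let $V=\operatorname{span}\{x_i:i\in\mathcal S\}$ and
$$F(r)=\frac{c_0}N\sum_{i\in\mathcal S}e^{-\langle r,x_i\rangle}+\langle\hat w,r\rangle=\sum_{i\in\mathcal S}\Bigl(\frac{c_0}Ne^{-\langle r,x_i\rangle}+\alpha_i\langle r,x_i\rangle\Bigr).$$
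This function depends only on the projection $r_V$ of $r$ onto $V$. Since all $\alpha_i>0$, it is coercive on $V$. It is also strongly convex on bounded subsets of $V$. Let $\tilde w$ be its minimizer in $V$, so that $\nabla F(\tilde w)=0$.

The curve $\hat w\ln\tau+\tilde w$ solves the flow equation up to an error $\sum_{i\notin\mathcal S}O(\tau^{-\langle\hat w,x_i\rangle})$, which is integrable at infinity. By (12) and (14), $r(\sigma):=W(e^\sigma)-\hat w\sigma$ is bounded for $\sigma\ge0$. Substituting in (14) gives, for some $c'>0$,
$$r'(\sigma)=-\nabla F(r(\sigma))+O(e^{-c'\sigma}).$$
The component of $r$ orthogonal to $V$ has an integrable derivative, so it converges. Strong convexity gives, for some $c''>0$,
$$\frac d{d\sigma}\|r_V-\tilde w\|^2\le-c''\|r_V-\tilde w\|^2+O(e^{-c'\sigma}).$$
Hence $r_V\to\tilde w$. Together with (14), this proves (M4). ∎

## Appendix D. Loss dynamics with a threshold independent of $\varepsilon$

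We prove Lemma 2. In this appendix, implied constants depend only on $d,Q,K,\gamma,\beta_1,\beta_2$. They do not depend on $\theta$, which we decrease finitely many times.

Condition (3) implies $\delta\le1/(2\Gamma)$. Hence $K\delta\le1$ and $\beta_2\ge\max\{\beta_1,1/2\}$. Write $h_t=\sqrt{v_t+\varepsilon}$, so that $\eta_*M_t^{-1}$ is coordinatewise multiplication by $\eta/h_t$.

### D.1 The gradients vary slowly

Let $a(w)=(|\ell'(\langle w,x_i\rangle)|/N)_{i\le N}$, so that $G=\|a\|_1$. Define
$$\lambda(w)=\ln\Bigl(1+\frac{G(w)}{\sqrt\varepsilon}\Bigr),\qquad\nu(w)=\frac{G(w)}{G(w)+\sqrt\varepsilon}\le\min\{1,\lambda(w)\}.$$
Either learning rate condition in Theorem 3 implies, whenever $\|w'-w\|\le\eta/\theta$,
$$\eta\lambda(w)\|a(w')-a(w)\|_1\le\theta G(w)\|w'-w\|,\qquad\eta\lambda(w)G(w)\le2\theta L(w). \tag{15}$$

- Under the first condition, use $\lambda\le G/\sqrt\varepsilon$, $\|a(w')-a(w)\|_1\le H\|w'-w\|$ and $G^2\le2HL$. The last bound follows from $\ell'^2\le2H\ell$, valid for nonnegative $H$-smooth functions.
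- Under the second, $\eta\lambda\le\theta/2$, $\eta/\theta\le1$ and $G\le L$. Since $\ln|\ell'|$ is $1$-Lipschitz, $\|a(w')-a(w)\|_1\le2G(w)\|w'-w\|$.

For small $\theta$, (15) yields
$$\|w'-w\|=O(\eta\nu(w))\quad\Longrightarrow\quad\|a(w')-a(w)\|_1\le O(\theta)\frac{G(w)\nu(w)}{\lambda(w)}\le O(\theta)G(w). \tag{16}$$
In that situation, $G$ and $\nu$ change by a factor $1+O(\theta)$. Both $\nabla L$ and every $\nabla L_B$ change by $O(\theta)G(w)$.

We claim that, for all $t\ge1$,
$$\|v_t\|_1\le2Q^2G(w_t)^2,\qquad\|m_t/h_t\|=O(\nu(w_t)). \tag{17}$$
By Cauchy–Schwarz and $\beta_1\le\beta_2$, we have $m_t^2\le v_t/\delta$ coordinatewise. So the first bound implies the second, with a constant independent of $t$.

The first bound holds at $t=1$ by (4). If it holds at $t$, then (5) and (16) give $G(w_t)=(1+O(\theta))G(w_{t+1})$. Hence
$$\|v_{t+1}\|_1\le(2-\delta+O(\theta))\,Q^2G(w_{t+1})^2,$$
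which closes the induction for small $\theta$.

### D.2 Descent over one epoch

Fix $k\ge1$, and let $G,q,\nu,\lambda$ denote values at $Y_k$. By (5), (16) and (17), the point $Y_{k+1}$ and all $w_t$ with $kK\le t\le(k+1)K+1$ lie within $O(\eta\nu)$ of $Y_k$. For small $\theta$ and these $t$, it follows that
$$G(w_t)^2\le2G^2,\qquad\max\{v_{t,j},\,p_{t,j}^2\}\le4Q^2G^2 . \tag{18}$$
Applying (16) along the segment from $Y_k$ to $Y_{k+1}$ gives
$$L(Y_{k+1})\le L(Y_k)-\langle q,Y_{k+1}-Y_k\rangle+O(\theta)\eta G\nu . \tag{19}$$
We bound the three terms of (6) in terms of
$$\zeta_t=\sum_j\frac{p_{t,j}^2+v_{t-1,j}}{h_{t,j}^2}.$$

**The gradient term.** Let $J=2QG\sqrt{K\delta}$ and $\tilde h=h_{kK}+J$. Both are $\mathcal F_k$-measurable. For $t\in I_k$, (18) gives $|h_t-h_{kK}|\le\sqrt{|v_t-v_{kK}|}\le J$ coordinatewise. Thus
$$0\le\tilde h-h_t\le2J,\qquad\sqrt\varepsilon+J\le\tilde h\le4Q(G+\sqrt\varepsilon).$$
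In each coordinate, Young's inequality and $J\le\tilde h$ give
$$|q\,p_t|\Bigl(\frac1{h_t}-\frac1{\tilde h}\Bigr)\le\frac{2J|q\,p_t|}{h_t\tilde h}\le\frac{q^2}{2\tilde h}+\frac{2Jp_t^2}{h_t^2}.$$
Moreover, $p_t=-\nabla L_{B_t}(Y_k)+O(\theta)G$ and $\|q/\tilde h\|=O(\nu)$. Assumption 4 therefore gives
$$\mathbb E_k\sum_{t\in I_k}\langle q,p_t/\tilde h\rangle=K\langle q,q/\tilde h\rangle+O(\theta)G\nu .$$
By (4), $\langle q,q/\tilde h\rangle\ge\gamma^2G\nu/(4Q)$. Combining these bounds,
$$\mathbb E_k\sum_{t\in I_k}\langle q,p_t/h_t\rangle\ge K\Bigl(\frac{\gamma^2}{8Q}-O(\theta)\Bigr)G\nu-4QG\sqrt{K\delta}\;\mathbb E_k\sum_{t\in I_k}\zeta_t .$$

**The momentum term.** Since $|m_{t-1}|/h_{t-1}\le\delta^{-1/2}$, in each coordinate
$$|m_{t-1}|\,\Bigl|\frac1{h_t}-\frac1{h_{t-1}}\Bigr|\le\frac{|v_t-v_{t-1}|}{\sqrt\delta\,h_t^2}\le\sqrt\delta\,\frac{p_t^2+v_{t-1}}{h_t^2}.$$
This term therefore contributes at most $\eta\bar\beta\sqrt\delta\,G\zeta_t$ per step to (19).

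**The bias correction.** By (5) and (17), $\|e_t\|\le\theta\eta\nu$ for $t\in I_k$ once $k$ exceeds a deterministic index.

Since $4Q\sqrt K+\bar\beta\le4Q\Gamma$, for such $k$ we obtain
$$\mathbb E_kL(Y_{k+1})\le L(Y_k)-\eta K\Bigl(\frac{\gamma^2}{8Q}-O(\theta)\Bigr)G\nu+4Q\Gamma\sqrt\delta\,\eta G\;\mathbb E_k\sum_{t\in I_k}\zeta_t . \tag{20}$$

### D.3 Proof of Lemma 2

The inequality $\ln x\ge1-1/x$ gives
$$U_t-U_{t-1}\ge\delta\sum_j\frac{p_{t,j}^2-v_{t-1,j}}{h_{t,j}^2}.$$
Also $h_t^2\ge h_{t-1}^2/2$, and (18) gives $v_{t-1,j}/h_{t-1,j}^2\le\min\{1,2QG/\sqrt\varepsilon\}\le4Q\nu$. Hence
$$\zeta_t\le\frac{U_t-U_{t-1}}\delta+16\,dQ\nu .$$
Condition (3) says that $64\,dQ^2\Gamma\sqrt\delta\le\gamma^2/(16Q)$. With $C_0=4Q\Gamma/\sqrt\delta$, inequality (20) becomes
$$\mathbb E_k\bigl[L(Y_{k+1})-C_0\eta\,G\,U_{(k+1)K}\bigr]\le Z_k-\eta K\Bigl(\frac{\gamma^2}{16Q}-O(\theta)\Bigr)G\nu .$$
By (18), both $U_{kK}$ and $U_{(k+1)K}$ are at most $2d\ln(1+2QG/\sqrt\varepsilon)\le4dQ\lambda$. By (16), $|G(Y_{k+1})-G|\le O(\theta)G\nu/\lambda$. Replacing $G$ by $G(Y_{k+1})$ on the left therefore costs only $O(\theta)\eta G\nu$. For small $\theta$, this proves the claimed drift inequality.

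The second bound in (15) gives $C_0\eta GU_{kK}\le O(\theta)L(Y_k)$. So $Z_k\ge0$ for small $\theta$.

Taking expectations and summing shows that $\sum_kG(Y_k)^2/(G(Y_k)+\sqrt\varepsilon)<\infty$ almost surely. Thus $G(Y_k)\to0$. By (18), $G(w_t)\to0$, and so $L(w_t)\to0$. ∎

## Appendix E. The role of $\beta_2$

### E.1 Proof of Theorem 4

Within distance $1$ of the set $\{w:L(w)\le L(w_1)\}$, all margins are at least $z_0=\ell^{-1}(NL(w_1))-1$. On $[z_0,\infty)$, let $D_0$ bound $|\ell'|$ and let $H_0$ be a Lipschitz constant of $\ell'$. Put
$$\kappa_0=\sqrt{1+D_0^2/\varepsilon},\qquad\theta_0=\frac{\gamma^2}{4\kappa_0},\qquad\iota=\frac{(1-\beta_1)\theta_0}2,$$
and suppose that $\eta_*\le\min\{1/(2D_0),\ \iota/(2H_0)\}$.

Write $G_t=G(w_t)$ and $q_t=q(w_t)$. We show by induction that $L(w_s)\le L(w_1)$ for all $s\le t$, and that $\|\hat m_t-q_t\|\le\theta_0G_t$. This holds at $t=1$, where $\hat m_1=q_1$.

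Assume it holds at $t$. The vector $\hat v_t$ is a convex combination of past squared gradients. Hence $w_{t+1}-w_t=\eta_*P\hat m_t$ for a diagonal matrix $P$ with entries in $[1/\kappa_0,1]$. The step has length at most $2\eta_*G_t\le1$. By (4),
$$\langle q_t,P\hat m_t\rangle\ge(\gamma^2/\kappa_0-\theta_0)G_t^2=3\theta_0G_t^2 .$$
Therefore
$$L(w_{t+1})\le L(w_t)-3\theta_0\eta_*G_t^2+2H_0\eta_*^2G_t^2\le L(w_t)-2\theta_0\eta_*G_t^2 . \tag{21}$$
Both $\|q_{t+1}-q_t\|$ and $|G_{t+1}-G_t|$ are at most $2H_0\eta_*G_t\le\iota G_t$. Moreover, $\hat m_{t+1}=\pi\hat m_t+(1-\pi)q_{t+1}$ for some $\pi\in[0,\beta_1]$. Hence
$$\|\hat m_{t+1}-q_{t+1}\|\le\beta_1(\theta_0+\iota)G_t\le\theta_0(1-\iota)G_t\le\theta_0G_{t+1}.$$
This closes the induction. Summing (21) gives $G_t\to0$, and Proposition 1 applies. ∎

### E.2 Proof of Proposition 2

For $\alpha\in(0,1/2]$, let $x_i\in\mathbb R^3$ have $i$-th coordinate $(2+\alpha)/3$ and other coordinates $-1/3$. Then $\|x_i\|\le1$ and $\langle x_i,\mathbf 1\rangle=\alpha/3$. By symmetry, $u=\mathbf 1/\sqrt3$ and $\gamma=\alpha/(3\sqrt3)$. Let $i_t$ cycle through $1,2,3$.

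**An idealized trajectory.** Let $w_t^\circ$ be the Adam iterates started at $w_1$ with $p_t$ replaced by $x_{i_t}$. In each coordinate, the bias-corrected moments converge geometrically to cycles of period three. At $k\in\{0,1,2\}$ steps after the positive input, the limiting values are
$$m^{(k)}=-\frac13+\Bigl(1+\frac\alpha3\Bigr)\pi_k(\beta_1),\qquad v^{(k)}=\frac{1+((2+\alpha)^2-1)\,\pi_k(\beta_2)}9,$$
where $\pi_k(\beta)=\beta^k/(1+\beta+\beta^2)$ and $0^0=1$. Put $g_k=(v^{(k)}+\varepsilon)^{-1/2}$ and $f=\sum_km^{(k)}g_k$. Then
$$w_t^\circ=w_1+\tfrac13\eta ft\,\mathbf 1+O(1),$$
with a remainder independent of $w_1$.

At $\alpha=0$ we have $\sum_km^{(k)}=0$, $m^{(0)}>m^{(1)}\ge m^{(2)}$ and $g_0<g_1\le g_2$. Therefore
$$3f=\sum_{k<l}(m^{(k)}-m^{(l)})(g_k-g_l)<0 .$$
By continuity, we can fix $\alpha>0$ with $f<0$. This choice does not depend on $\eta$.

For the claim about the margin, note that the formula for $f$ is smooth in $(\alpha,\delta)$ near $(0,0)$ and vanishes there. At $\delta=0$ we have $\frac d{d\delta}\pi_k(1-\delta)=(1-k)/3$. So $\partial_\delta f(0,0)$ is a negative multiple of $m^{(0)}-m^{(2)}>0$. For small $\delta$, we may therefore take $\alpha$ to be a small constant times $\delta$.

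**The true trajectory.** For the logistic loss, $\|p_t-x_{i_t}\|\le e^{\langle w_t,x_{i_t}\rangle}$. The moments are geometrically weighted averages, and $(m,v)\mapsto m/\sqrt{v+\varepsilon}$ is Lipschitz on $[-1,1]\times[0,1]$. Hence, for a constant $C$ independent of $w_1$ and $t$,
$$\|w_t-w_t^\circ\|\le C\sum_{s<t}e^{\langle w_s,x_{i_s}\rangle}.$$
Suppose all margins of $w_1$ are below $-\Lambda$. These initializations form a nonempty open set. If $\|w_s-w_s^\circ\|\le1$ for all $s<t$, then
$$\langle w_s,x_i\rangle\le-\Lambda-\frac{\eta|f|\alpha}9\,s+O(1)\qquad(s<t).$$
It follows that $\|w_t-w_t^\circ\|\le C'e^{-\Lambda}$, with $C'$ independent of $t$ and $w_1$. For large $\Lambda$, induction gives $\|w_t-w_t^\circ\|\le1$ for all $t$. Thus $w_t=\frac13\eta ft\,\mathbf 1+O(1)$ with $f<0$. Hence $w_t/\|w_t\|\to-u$ and $L(w_t)\to\infty$. ∎
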